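\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sbh}{S_{\mathrm{BH}}}
\newcommand{\eps}{\varepsilon}

\title{Counting replicas: A cube-root law for the radiation entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang showed that the planar replica trick in the Penington--Shenker--Stanford--Yang (PSSY) model is a Hausdorff moment problem, solved uniquely by a free multiplicative convolution. We determine how far this uniqueness can be made quantitative, in the worst case over pure bulk states. We construct bulk states whose first $M$ replica partition functions are exactly equal, and whose integer R\'enyi entropies all agree to within $M^{-M}$, but whose radiation entropies differ by at least $\sbh-3\log M-O(\log\sbh)$. We also prove a converse. For a microcanonical black hole, fixing the planar entropy up to $O(1)$ takes order $e^{\sbh/3}$ exact replicas, or a precision of $\exp(-\Theta(\sbh e^{\sbh/3}))$, and these suffice for every bulk Schmidt rank. Along the way we show that, for arbitrary spectra, the planar radiation entropy is within half a nat of the expected minimum of two independent modular energies. When both spectra may vary, the constant $1/2$ is optimal in both directions.
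\end{abstract}

\section{Introduction}

The island formula reproduces the Page curve of an evaporating black hole~\cite{pen,aemm}. Its derivation uses replica wormholes~\cite{pssy,ahmst}: the gravitational path integral (GPI) supplies one partition function for each integer number of replicas, and the entropy is inferred from that sequence. In the PSSY model~\cite{pssy} the formula reads
\begin{equation}\label{eq:island}
S(\tilde R)\approx\min\{S(R),\sbh\},
\end{equation}
where $R$ is the bulk density matrix of the radiation and $\tilde R$ is its fundamental description.

When $R$ has a non-flat spectrum, \eqref{eq:island} can fail at leading order~\cite{ap}. Wang~\cite{wang} resummed all planar saddles for an arbitrary $R$ and found that the spectrum of $\tilde R$ is a free multiplicative convolution. This spectrum has compact support, so its moments determine it. In this sense the replica trick is justified as a moment problem.

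Uniqueness uses infinitely many moments, each known exactly. Outside a solvable model, one controls the GPI for a limited range of replica numbers and with a limited accuracy. It is natural to ask for a stable version of Wang's result. We find how much stability there is.

\subsection{Problem: The replica trick with finitely many replicas}

We work in the setting of~\cite{wang}. The bulk state of the brane and the radiation is pure, and its marginal $R$ is a density matrix of arbitrary finite rank $k$. The black hole is described by the density $\nu_B$ of its normalized Boltzmann weights. We allow any positive measure on $(0,1]$ with
\begin{equation}
\int x\,\nu_B(\dd x)=1,\qquad \sbh:=-\int x\log x\,\nu_B(\dd x)<\infty .
\end{equation}
This includes the canonical JT black hole at large extremal entropy, whose $\nu_B$ has infinite total mass. It also includes the \emph{microcanonical} black hole $\nu_B=D\,\delta_{1/D}$, where $D=e^{\sbh}$.

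The normalized planar partition functions are
\begin{equation}\label{eq:Z}
Z_n(R)=\sum_{\pi\in\mathrm{NC}_n}\ \prod_{V\in\pi}b_{|V|}\prod_{V\in\bar\pi}\tr R^{|V|},\qquad b_n:=\int x^n\,\nu_B(\dd x),
\end{equation}
where $\bar\pi$ is the Kreweras complement of the non-crossing partition $\pi$. They are the moments of a compactly supported eigenvalue density $\nu_{\tilde R}$ on $(0,\infty)$. The radiation entropies are
\begin{equation}
S(\tilde R):=-\int x\log x\,\nu_{\tilde R}(\dd x),\qquad S_n(\tilde R):=\frac{\log Z_n(R)}{1-n}.
\end{equation}
Except in Section~\ref{sec:nonplanar}, all radiation entropies are these planar ones.

Suppose that we know the black hole, and that the GPI has given us $Z_2,\dots,Z_M$. We may also know a bound $\|R\|\le\lambda$ on the largest bulk eigenvalue, with $0<\lambda\le1$. The remaining uncertainty is
\begin{equation}
\Delta_M(\lambda):=\sup\Big\{|S(\tilde R)-S(\tilde R')|\ :\ \|R\|,\|R'\|\le\lambda,\ \ Z_n(R)=Z_n(R')\text{ for all }n\le M\Big\}.
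\end{equation}
We write $\Delta_M:=\Delta_M(1)$ for the unrestricted problem. The best possible scheme for extrapolating these data to $n=1$ has worst-case error $\Delta_M/2$.

\subsection{Solution: A cube-root law}

Let $K_B$ be the \emph{modular energy} of the black hole. It is the random variable $-\log x$, with $x$ drawn from the probability measure $x\,\nu_B(\dd x)$. Define $K_R$ in the same way from the eigenvalues of $R$, independently of $K_B$. Then $\E K_B=\sbh$ and $\E K_R=S(R)$.

Our main result says that $M$ replicas resolve modular energies up to $3\log M$, and that the rest of the black hole entropy is undetermined.

\begin{thm}\label{thm:main}
For any black hole as above, any $M\ge4$ and any $0<\lambda\le1$, put
\begin{equation}\label{eq:omega}
\omega:=\min\{M^{-3},\lambda M^{-2}\},\qquad L:=\E\,(K_B+\log\omega)_+ .
\end{equation}
Then, with an absolute constant $C$,
\begin{equation}\label{eq:main}
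L-2\log(2+L)-C\ \le\ \Delta_M(\lambda)\ \le\ \E\log\big(1+128\,\omega\,e^{K_B}\big)\ \le\ L+5 .
\end{equation}
For $\lambda=1$ the following also hold.
\begin{enumerate}
\item[(a)] The lower bound holds for a pair that satisfies, in addition, $|S_n(\tilde R)-S_n(\tilde R')|\le M^{-M}$ for every integer $n\ge2$.
\item[(b)] Any pair with $|S_n(\tilde R)-S_n(\tilde R')|\le\delta$ for $2\le n\le M$ has $|S(\tilde R)-S(\tilde R')|\le\E\log(1+128\,\omega\,e^{K_B})+M^{3M}\delta$.
\end{enumerate}
\end{thm}

For $\lambda=1$ we have $L\ge\sbh-3\log M$. Hence $e^{o(\sbh)}$ exact replicas can leave almost the whole interval $[0,\sbh]$ open. In the microcanonical case we can close the logarithmic gap in \eqref{eq:main} and follow the uncertainty past the threshold.

\begin{thm}\label{thm:micro}
For a microcanonical black hole and $M\ge4$, with absolute constants,
\begin{align}
\Delta_M&=L-2\log(2+L)+O(1),\quad L=\log(D/M^3), &&\text{if } M\le D^{1/3},\label{eq:below}\\
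cD/M^3&\le\Delta_M\le128\,D/M^3, &&\text{if } D^{1/3}\le M\le cD.\label{eq:above}
\end{align}
\end{thm}

These theorems have three consequences for a microcanonical black hole as $D\to\infty$.
\begin{itemize}
\item Accuracy $\eps\in[1/D,1]$ takes $\Theta((D/\eps)^{1/3})$ exact replicas. The bulk rank $k$ does not enter.
\item If the bulk min-entropy is known to be at least $S_{\min}$, the uncertainty stays bounded if and only if $M\gtrsim\min\{e^{\sbh/3},e^{(\sbh-S_{\min})/2}\}$.
\item If \emph{all} integer R\'enyi entropies are known to within $\delta$, the uncertainty stays bounded if and only if $\log(1/\delta)\gtrsim\sbh\,e^{\sbh/3}$. An accuracy of $e^{-g\sbh}$ is insufficient for every fixed $g$.
\end{itemize}

To prove the lower bound we need to evaluate the convolution on very non-flat spectra. The next result does this for all spectra at once. Let
\begin{equation}
P(x,y):=\min\{x,y\}-\tfrac12e^{-|x-y|}
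\end{equation}
be Page's large-dimension entropy for flat spectra with entropies $x$ and $y$~\cite{page}.

\begin{thm}\label{thm:half}
For every bulk state and every black hole as above,
\begin{equation}\label{eq:sandwich}
\E\,P(K_R,K_B)\le S(\tilde R)\le P\big(S(R),\sbh\big),
\end{equation}
\begin{equation}\label{eq:half}
-\tfrac12\le S(\tilde R)-\E\min\{K_R,K_B\}\le\tfrac12 .
\end{equation}
Over all pairs of spectra, neither constant in \eqref{eq:half} can be improved.
\end{thm}

So the island formula always overestimates the planar entropy by at least Page's correction. Its error equals $\min\{\E(K_R-K_B)_+,\E(K_B-K_R)_+\}$ to within $1/2$. This gives a necessary and sufficient condition for \eqref{eq:island} to hold up to $O(1)$.

\medskip\noindent\textbf{Notations}\medskip

Logarithms are natural and $x_+:=\max\{x,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change between lines. As in~\cite{wang}, a system symbol also denotes its density matrix, and a tilde marks the fundamental description. $T_J$ is the Chebyshev polynomial of degree $J$.

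\medskip\noindent\textbf{Related works}\medskip

Hausdorff's theorem was also used to justify the replica trick in~\cite{gkkc}. D'Hoker, Dong and Wu~\cite{ddw} gave a convergent series for the entropy $S$ in terms of integer moments. Its $M$-th partial sum is at most $1+\log M$, so a plain truncation needs order $e^S$ terms. Uniform polynomial approximation of $x\log x$ on $[0,1]$ has error of order $M^{-2}$ (see~\cite{wy}), so order $D^{1/2}$ moments suffice in dimension $D$. Stabilized continuation schemes are developed in~\cite{vijay,raj}, and~\cite{raj} discusses their obstruction by R\'enyi phase transitions. Our lower bound applies to every scheme.

Moment matching is a standard source of lower bounds in estimation~\cite{wy,fow}. Optimal bounds from a few traces are studied in~\cite{dfn}, where exact matching is achieved in a finite von Neumann algebra. Here the bulk multiplicities are integers and the trace is one, and these constraints change the exponent from $1/2$ to $1/3$. The idea behind our upper bound is to remove the few large eigenvalues before using a Chebyshev polynomial. It is due to Axelsson and Lindskog~\cite{al}, and Spielman and Woo~\cite{sw} used it to obtain a cube-root bound for the conjugate gradient method. We combine it with the usual quadrature remainder for resolvents~\cite{gm} and carry it through the free convolution. The construction in Section~\ref{sec:hide} shows that the outcome is optimal.

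The expected minimum in \eqref{eq:half} was proposed for two competing surfaces in~\cite{mww}. It was derived up to logarithmic corrections by Akers and Penington~\cite{ap}, who also treat general bulk spectra at fixed area up to $O(1)$. Cheng et al.~\cite{cheng} proved it for regular families of random tensor networks, with a logarithmic error. See~\cite{pr} for R\'enyi entropies. The new content of Theorem~\ref{thm:half} is \eqref{eq:sandwich} and the optimal constants in \eqref{eq:half}, with no regularity assumption. Reading an $S$-transform as a probability distribution goes back to Haagerup, Larsen and M\"oller~\cite{hl,hm}.

\section{A resolvent primer}

This section puts the convolution formula in a form suited to inequalities.

\subsection{The effective rank}

By a \emph{spectrum} $A$ we mean a positive measure $\nu_A$ on $(0,\infty)$ with bounded support, unit first moment and finite entropy $S(A)$. For a density matrix, $\nu_A$ counts the non-zero eigenvalues. The rank $d_A\le\infty$ is the total mass of $\nu_A$. The \emph{effective rank} at scale $s>0$ is
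\begin{equation}
N_A(s):=\int\frac{x}{x+s}\,\nu_A(\dd x).
\end{equation}
It decreases from $d_A$ to $0$, while $sN_A(s)$ increases from $0$ to $1$. Let $\sigma_A(t)$ be its inverse function, extended by zero for $t\ge d_A$, and put $f_A(t):=t\,\sigma_A(t)$. Then $f_A$ is continuous and falls monotonically from $1$ to $0$. We can therefore define a random variable $X_A$ by
\begin{equation}
\Pr[X_A>1+\log t]=f_A(t).
\end{equation}
For example, a flat spectrum of entropy $\kappa$ has $f_A(t)=(1-te^{-\kappa})_+$. Then $X_A=\kappa+Y$, where $Y:=1+\log U$ and $U$ is uniform on $[0,1]$. Note that $\E Y=0$.

Since $-\log x=\int_0^\infty\big(\frac1{x+s}-\frac1{1+s}\big)\dd s$, the entropy is the signed area between the graphs of $N_A(s)$ and $1/(1+s)$. This area converges absolutely, so we can compute it along the other axis:
\begin{equation}\label{eq:area}
S(A)=\int_0^\infty\Big(N_A(s)-\frac1{1+s}\Big)\dd s=\int_0^\infty\Big(\sigma_A(t)-\big(\tfrac1t-1\big)_+\Big)\dd t=\E X_A .
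\end{equation}

\subsection{The free convolution as a minimum}

We use the main result of~\cite{wang} in the following form. Let $\nu_r$ and $\nu_{\tilde r}$ be the probability measures with moments $k^{n-1}\tr R^n$ and $k^{n-1}Z_n(R)$ for $n\ge1$. Then $\nu_{\tilde r}=\nu_r\boxtimes\mu$, where $\mu$ has free cumulants $k^{n-1}b_n$.

\begin{lem}\label{lem:min}
With $X_R$ and $X_B$ independent, $S(\tilde R)=\E\min\{X_R,X_B\}$. Moreover, for any two bulk states,
\begin{equation}\label{eq:diff}
S(\tilde R)-S(\tilde R')=\int_0^\infty\big[F(N_R(s))-F(N_{R'}(s))\big]\dd s,\qquad F(t):=\int_0^tf_B(\tau)\,\dd\tau .
\end{equation}
The function $F$ is non-decreasing, concave and $1$-Lipschitz, with $F(0)=0$.
\end{lem}

\begin{proof}
The $S$-transform $\mathcal S(z)$ is multiplicative under $\boxtimes$. Near zero, $z\mathcal S(z)/(1+z)$ is the inverse of the moment series $\sum_{n\ge1}m_nw^n$, and $z\mathcal S(z)$ is the inverse of the cumulant series $\sum_{n\ge1}\kappa_nw^n$~\cite{ns}. At $w=-1/(ks)$, the moment series of $\nu_r$ is $-N_R(s)/k$ and the cumulant series of $\mu$ is $-N_B(s)/k$. Thus for small $t>0$,
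\[
\mathcal S_{\nu_r}(-t/k)=\frac{1-t/k}{f_R(t)},\qquad
\mathcal S_{\nu_{\tilde r}}(-t/k)=\frac{1-t/k}{f_{\tilde R}(t)},\qquad
\mathcal S_\mu(-t/k)=\frac1{f_B(t)} .
\]
So $N_{\tilde R}(f_B(t)\sigma_R(t))=t$ for small $t$. By real analyticity this holds on $(0,\min\{k,d_B\})$, where $f_B\sigma_R$ takes every positive value. Hence $f_{\tilde R}=f_Rf_B$ everywhere, which says that $X_{\tilde R}$ has the law of $\min\{X_R,X_B\}$.

The first claim now follows from \eqref{eq:area}. The same equation gives $S(\tilde R)-S(\tilde R')=\int f_B\,(\sigma_R-\sigma_{R'})\,\dd t$. Writing $\sigma_R(t)=\int_0^\infty\mathbf 1_{t<N_R(s)}\,\dd s$ and using Fubini's theorem gives \eqref{eq:diff}.
\end{proof}

\section{Results}

We first prove Theorem~\ref{thm:half}. We then construct the examples, prove the converse, and refine both for the microcanonical black hole.

\subsection{The radiation entropy up to half a nat}

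For a spectrum $A$ and $z=1+\log t$, we claim that
\begin{equation}\label{eq:var}
\E(z-X_A)_+=\max_{\phi\ge0}\ \E\big[\log(te^{-K_A}+\phi)+1-\phi\big].
\end{equation}
The objective is concave in $\phi$, with derivative $N_A(\phi/t)/t-1$. Its maximizer is therefore $\phi=f_A(t)$, including the boundary case $t\ge d_A$. The maximum is continuous in $t$ and tends to zero as $t\to0$. For $t\ne d_A$ its derivative is
\[
\E\,\frac{e^{-K_A}}{te^{-K_A}+f_A(t)}=\frac{1-f_A(t)}{t}.
\]
The left side of \eqref{eq:var} is $\int_0^t(1-f_A(\tau))\,\dd\tau/\tau$, so the claim follows.

For a flat spectrum of entropy $\kappa$, the maximum in \eqref{eq:var} equals $\E(z-\kappa-Y)_+$. We compare with this case in two ways. Moving the maximum inside the expectation increases \eqref{eq:var}. Replacing $K_A$ by its mean decreases it, because $\kappa\mapsto\log(te^{-\kappa}+\phi)$ is convex. With $Y$ independent of $K_A$, we obtain
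\begin{equation}\label{eq:cx}
\E(z-S(A)-Y)_+\le\E(z-X_A)_+\le\E(z-K_A-Y)_+\qquad\text{for all }z\in\mathbb R .
\end{equation}
Since $\min\{x,z\}=z-(z-x)_+$, we can apply \eqref{eq:cx} to each argument of $\E\min\{X_R,X_B\}$ in turn. For an independent copy $Y'$, the difference $Y-Y'$ has density $\frac12e^{-|y|}$, so $\E\min\{x+Y,y+Y'\}=P(x,y)$. This proves \eqref{eq:sandwich}, and with it the lower bound in \eqref{eq:half}.

For the upper bound, let $W_A:=K_A+\xi_A$, where $\xi_A$ is independent and logistic: $\Pr[\xi_A>w]=1/(1+e^w)$. Then $\Pr[W_A>w]=e^{-w}N_A(e^{-w})$. It follows that $U_A:=e^{-W_A}N_A(e^{-W_A})$ is uniform, and that we can realize $X_A$ as
\[
X_A=1+\log N_A(e^{-W_A})=W_A+1+\log U_A .
\]
Therefore
\begin{equation}\label{eq:W}
\min\{X_R,X_B\}\le\min\{W_R,W_B\}+1+\log\max\{U_R,U_B\}.
\end{equation}
The last term has mean $-1/2$. The logistic variables are centered, so Jensen's inequality gives $\E\min\{W_R,W_B\}\le\E\min\{K_R,K_B\}$. This proves \eqref{eq:half}.

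Two equal flat spectra attain $-1/2$. For the other constant, let both spectra consist of $m$ flat blocks, each of weight $1/m$, with ranks $d,d^2,\dots,d^m$. When the spectra coincide, \eqref{eq:W} is an equality, since $X$ increases and $U$ decreases with $W$. Hence
\[
S(\tilde R)-\E\min\{K_R,K_B\}=\tfrac12-\tfrac12\E\big(|W_R-W_B|-|K_R-K_B|\big)\ \xrightarrow{d\to\infty}\ \frac12-\frac{\E|\xi_R-\xi_B|}{2m}.
\]
Letting $m\to\infty$ completes the proof of Theorem~\ref{thm:half}.\qed

\subsection{Hiding a spectrum from $M$ replicas}\label{sec:hide}

We build a small reservoir of eigenvalues that can absorb any change in the fine part of a spectrum. Its levels sit near the perfect squares, with two extra levels near the bottom. The extra levels let the multiplicities decay quickly, which keeps the reservoir light. Put
\begin{equation}
\mathcal N:=\{1,4,9,\dots,M^2\}\cup\{2,3\},\qquad m_u:=\lceil m/u^2\rceil\quad(u\in\mathcal N),
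\end{equation}
where $m>0$ is a parameter. Then
\begin{equation}\label{eq:size}
\sum_um_u\le2m+M+2,\qquad\sum_um_uu\le3m+2M^3 .
\end{equation}

\begin{lem}\label{lem:res}
There is an absolute $c_0\in(0,1]$ with the following property. Let $h>0$, and let finitely many $y_i\in[0,h/2]$ satisfy $V:=\sum_iy_i^2\le c_0mh^2$. Then there are $x_u$ with $|x_u-hu|\le h/4$ such that
\begin{equation}\label{eq:match}
\sum_um_ux_u=\sum_um_uhu,\qquad\sum_um_ux_u^n+\sum_iy_i^n=\sum_um_u(hu)^n\quad(2\le n\le M).
\end{equation}
Moreover, every $1$-Lipschitz function $\chi$ satisfies
\begin{equation}\label{eq:lip}
\Big|\sum_um_u\big[x_u\,\chi(-\log x_u)-hu\,\chi(-\log hu)\big]\Big|\le CV/h .
\end{equation}
\end{lem}

\begin{proof}
By scaling we can take $h=1$. For $x$ in the cube $|x_u-u|\le1/4$, consider the Lagrange polynomials $\ell_u(y):=\prod_{v\ne u}(x_v-y)/(x_v-x_u)$. We first show that
\begin{equation}\label{eq:lagr}
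|\ell_u'(y)|\le Cu^{-2}\qquad(0\le y\le1/2).
\end{equation}
Start at the center of the cube, with $u=j^2$. The other squares contribute to $|\ell_u(0)|$ the factor
\[
\prod_{i\le M,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(M!)^2}{(M-j)!\,(M+j)!}\le2 .
\]
The two extra levels contribute $6/|(u-2)(u-3)|\le Cu^{-2}$. For $u=2,3$ the product $|\ell_u(0)|$ is bounded uniformly in $M$. Moving away from the center multiplies $|\ell_u(0)|$ by at most
\[
\prod_{v\ne u}\Big(1+\frac1{4v}\Big)\Big(1-\frac1{2|v-u|}\Big)^{-1}\le C,
\]
because $\sum_v1/v$ and $\sum_{v\ne u}1/|v-u|$ are uniformly bounded. For the second sum, use $|i^2-j^2|\ge(i-j)^2$. Finally, on $[0,1/2]$ we have $|\ell_u(y)|\le|\ell_u(0)|$ and $|\ell_u'(y)/\ell_u(y)|\le\sum_v4/v\le C$. This proves \eqref{eq:lagr}.

Define a linear functional on polynomials by $\Lambda(q):=\sum_i\int_0^{y_i}(q(y)-q(0))\,\dd y$. Let the levels evolve according to
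\[
m_u\frac{\dd x_u}{\dd\tau}=-\Lambda(\ell_u),\qquad x_u(0)=u,
\]
where $\ell_u$ is formed from the current positions $x(\tau)$. The vector field is smooth on the cube. By \eqref{eq:lagr}, $|\Lambda(\ell_u)|\le CVu^{-2}$, so every speed is at most $CV/m\le Cc_0$. Choose $c_0$ so that this is below $1/4$. The solution then stays in the cube until $\tau=1$, at which time
\begin{equation}\label{eq:move}
m_u|x_u-u|\le CVu^{-2}.
\end{equation}
If $p$ has degree at most $M$, then $p'=\sum_up'(x_u)\ell_u$. Therefore $\frac{\dd}{\dd\tau}\sum_um_up(x_u)=-\Lambda(p')$, which does not depend on $\tau$. Integrating with $p(x)=x^n$ gives \eqref{eq:match}.

The total weight is conserved, so in \eqref{eq:lip} we may assume $\chi(0)=0$. Then $x\,\chi(-\log x)$ has Lipschitz constant at most $2+\log u$ on $[u-1/4,u+1/4]$. Summing this against \eqref{eq:move} gives \eqref{eq:lip}.
\end{proof}

The lemma yields a single list of $M$ moments that is compatible with every sufficiently mixed state, up to a small admixture.

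\begin{prop}\label{prop:hide}
Let $M\ge4$ and $0<\eta\le1/2$, and let $\omega$ be as in \eqref{eq:omega}. To every density matrix $\rho$ with $\|\rho\|\le c_0\eta^2\omega/100$ one can assign a bulk state
\[
R_\rho=(1-\eta)\rho\oplus\Gamma_\rho,\qquad\|R_\rho\|\le\lambda,
\]
such that $\tr R_\rho^n$ is independent of $\rho$ for $n\le M$. If $\lambda=1$, then $\Gamma_\rho$ has rank at most $3M^3$, and $|S_n(\tilde R_\rho)-S_n(\tilde R_{\rho'})|\le M^{-M}$ for all such $\rho,\rho'$, all integers $n\ge2$ and every black hole.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:res} with $m=1/\omega\ge M^3$ and $h=\eta\omega/10$, taking the $y_i$ to be the eigenvalues of $(1-\eta)\rho$. The hypotheses hold because $V\le\|\rho\|\le c_0mh^2\le h/2$. By \eqref{eq:size}, the reservoir has a fixed weight $w\le5mh=\eta/2$. Its levels are at most $\theta:=\frac\eta8\min\{\lambda,1/M\}$, and so are the $y_i$.

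Let $\Gamma_\rho$ consist of the levels $x_u$ with multiplicities $m_u$, together with a fixed filler of weight $\eta-w$. The filler is a single eigenvalue if $\lambda=1$, and is otherwise divided into eigenvalues at most $\lambda$. The claims about the moments and the rank follow from \eqref{eq:match} and \eqref{eq:size}.

Now let $\lambda=1$. The filler contributes at least $(\eta/2)^n$ to $\tr R_\rho^n$. The squares of the other eigenvalues sum to at most $\theta w+V\le\theta\eta$, so these eigenvalues contribute at most $\eta\theta^{n-1}$. For $n>M$ this gives
\[
\tr R_\rho^n/\tr R_{\rho'}^n\le1+2(4M)^{1-n}\le1+M^{-M}.
\]
The ratio is thus at most $\exp((n-1)M^{-M})$ for every $n\ge1$. Since $\sum_{V\in\bar\pi}(|V|-1)\le n-1$, the same bound holds for the ratio of corresponding terms in \eqref{eq:Z}. All terms are positive, so it holds for $Z_n(R_\rho)/Z_n(R_{\rho'})$.
\end{proof}

We can now prove the lower bound in \eqref{eq:main}. Let $\rho$ be flat of rank $d\to\infty$, and let $\rho'$ be flat of the smallest allowed rank $d'=\lceil100/(c_0\eta^2\omega)\rceil$. The modular energy of the block $(1-\eta)\rho'$ is
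\[
\kappa'=\log\frac{d'}{1-\eta}\le-\log\omega+2\log\frac1\eta+C .
\]
Apply \eqref{eq:half} to both states. The filler contributions cancel. By \eqref{eq:lip} with $\chi(z)=\E\min\{z,K_B\}$, the reservoir contributions differ by at most $Cmh\le C$. Hence
\[
\liminf_{d\to\infty}\big[S(\tilde R_\rho)-S(\tilde R_{\rho'})\big]\ge(1-\eta)\,\E(K_B-\kappa')_+-C\ge L-\eta L-2\log\frac1\eta-C .
\]
Choosing $\eta=1/(2+L)$ and a large finite $d$ proves the lower bound and part (a) of Theorem~\ref{thm:main}.

\subsection{What $M$ replicas determine}\label{sec:upper}

The term of \eqref{eq:Z} in which $\bar\pi$ has one block is $\tr R^n$, and all other terms involve only lower moments of $R$. So two bulk states share $Z_2,\dots,Z_M$ exactly when they share their first $M$ moments. This lets us work with the discrete bulk spectrum instead of the planar density $\nu_{\tilde R}$.

Let $J:=\lfloor M/4\rfloor\ge M/8$ and $a:=\min\{\lambda,1/J\}$. Fewer than $J$ eigenvalues $r_i$ of $R$ exceed $a$. Define
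\begin{equation}\label{eq:q}
q(x):=T_J\Big(1-\frac{2x}a\Big)\prod_{r_i>a}\Big(1-\frac x{r_i}\Big),\qquad g_s(x):=\frac x{x+s}\Big(1-\frac{q(x)^2}{q(-s)^2}\Big).
\end{equation}
Then $g_s$ is a polynomial of degree at most $M$ with $g_s(0)=0$. We have $|q|\le1$ on the spectrum of $R$. Since $T_J(1+v)\ge1+J^2v$ for $v\ge0$, we also have
\[
q(-s)\ge1+s/\zeta,\qquad\zeta:=\frac a{2J^2}\le256\,\omega .
\]
These facts give $\tr g_s(R)\ge(1-(1+s/\zeta)^{-2})N_R(s)$. On the other hand, $\tr g_s(R')\le N_{R'}(s)$ for every $R'$. Therefore
\begin{equation}\label{eq:key}
N_{R'}(s)+E(s)\ge\big(1-(1+s/\zeta)^{-2}\big)N_R(s),\qquad E(s):=|\tr g_s(R)-\tr g_s(R')| .
\end{equation}
The properties of $F$ in Lemma~\ref{lem:min}, together with $N_R(s)\le1/s$, now give
\begin{equation}\label{eq:pointwise}
F(N_R(s))-F(N_{R'}(s))\le\frac{F(1/s)}{(1+s/\zeta)^2}+E(s).
\end{equation}
The first term integrates to
\[
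\int_0^\infty\frac{F(1/s)\,\dd s}{(1+s/\zeta)^2}=\int_0^\infty\frac{\zeta f_B(t)}{1+\zeta t}\,\dd t=\E\log\big(1+\zeta e^{X_B-1}\big).
\]
The variables $X_B$ and $K_B+Y$ have equal means, so \eqref{eq:cx} implies $\E(X_B-z)_+\le\E(K_B+Y-z)_+$ for all $z$. The function $\log(1+\zeta e^{x-1})$ is a positive mixture of the functions $(x-z)_+$. The last expectation is therefore at most $\E\log(1+\zeta Ue^{K_B})\le\E\log(1+\zeta e^{K_B}/2)$. By \eqref{eq:diff},
\begin{equation}\label{eq:upper}
S(\tilde R)-S(\tilde R')\le\E\log\big(1+128\,\omega\,e^{K_B}\big)+\int_0^\infty E(s)\,\dd s .
\end{equation}
When the first $M$ moments agree, $E=0$. Exchanging $R$ and $R'$, and using $\log129<5$, proves the upper bounds in \eqref{eq:main}.

\subsection{Finite precision}

For part (b) of Theorem~\ref{thm:main} it remains to bound $\int E$ when $\lambda=1$. Let $e_n:=|\tr R^n-\tr R'^n|$. All factors in \eqref{eq:Z} lie in $[0,1]$, so $Z_n\le4^n$ and $|Z_n(R)-Z_n(R')|\le n4^n\delta$. There are at most $\binom nj(n-j)!\le n^{n-j}$ ways to choose a partition of $n$ points together with one of its blocks of size $j$. Hence
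\[
e_n\le n4^n\delta+\sum_{j=2}^{n-1}n^{n-j}e_j\qquad(2\le n\le M).
\]
Dividing by $M^n$ gives $e_n/M^n\le M\delta+\sum_{j<n}e_j/M^j$. By induction, $e_n\le2^{M-2}M^{M+1}\delta$.

The roots of $q$ are positive and $q(0)=1$. So $q(-s)^2=\sum_{j\le M}\alpha_js^j$ with $\alpha_j\ge0$ and $\alpha_0=1$, and
\[
g_s(x)=\frac{x}{q(-s)^2}\sum_j\alpha_j\sum_{i=0}^{j-1}s^{j-1-i}(-x)^i .
\]
The terms with $i=0$ drop out of $E(s)$, because both traces equal one. The absolute values of the remaining coefficients sum to at most $Mq(-1)^2$ for $s\le1$, and to at most $M/s^2$ for $s\ge1$. Here $a=1/J$, so $q(-1)\le(2+4J)^J(1+J)^J\le M^{M/2}$. Thus
\[
\int_0^\infty E(s)\,\dd s\le2M^{M+1}\max_{n\le M}e_n\le2^{M-1}M^{2M+2}\delta\le M^{3M}\delta .
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{The microcanonical black hole}

Here $f_B(t)=(1-t/D)_+$ and $\omega=M^{-3}$. Theorem~\ref{thm:main} supplies the lower bound in \eqref{eq:below} and the upper bound in \eqref{eq:above}. We prove the other two bounds.

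\subsubsection{Below the threshold}

We may assume $L\ge9$, since otherwise \eqref{eq:main} suffices. Let $R$ and $R'$ share their first $M$ moments, and put
\[
s_0:=\omega/L^2,\qquad\eps:=1-s_0N_R(s_0)=\sum_i\frac{r_i^2}{r_i+s_0},\qquad\eta:=\max\{\eps,1/L\}.
\]
The eigenvalues of $R$ above $s_0$ have total weight at most $2\eta$. We show that this forces
\begin{equation}\label{eq:second}
1-sN_{R'}(s)\le C\big(\eta+\eta^2\omega/s\big)\qquad\text{for all }s>0 .
\end{equation}

Let $\hat a:=2\eta/J\ge s_0$ and $h:=\hat a/J^2$, so that $128\eta\omega\le h\le1024\eta\omega$. Fewer than $J$ eigenvalues of $R$ exceed $\hat a$. With $x=\hat a\sin^2\vartheta$, the expression
\[
\hat q(x):=\frac{\sin((2J-1)\vartheta)}{(2J-1)\sin\vartheta}\prod_{r_i>\hat a}\Big(1-\frac x{r_i}\Big)
\]
is a polynomial in $x$ of degree at most $2J-2$, with $\hat q(0)=1$. On $[0,\hat a]$ it satisfies $|\hat q|\le1$ and $x\hat q^2\le h$. Markov's polynomial inequality gives $|\hat q'|\le8/h$ there. Since $s_0\le\eta^2\omega$, it follows that $\hat q^2\ge1-\eta$ on $[0,s_0]$. Consequently
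\[
\tr R\,\hat q(R)^2\ge1-3\eta,\qquad\tr R^2\hat q(R)^2\le s_0+2\eta h\le C\eta^2\omega .
\]
These polynomials have degree at most $M$, so the same bounds hold for $R'$.

For $s\le\hat a$ and all $x\ge0$ we have $s/(x+s)\ge(1-x/s)\,\hat q(x)^2$. Indeed, the right side is non-positive for $x\ge s$, and is at most $1-x/s$ otherwise. Multiplying by $x$ and summing over the spectrum of $R'$ proves \eqref{eq:second} for $s\le\eta\omega\le\hat a$. Larger $s$ are covered by the monotonicity of $sN_{R'}(s)$.

We now split the integral \eqref{eq:diff} into three ranges.
\begin{itemize}
\item The range $s\le1/D$ contributes at most $1/2$, because $F\le D/2$.
\item The range $s\ge\omega$ contributes at most $\log(1+\zeta/\omega)\le C$, by \eqref{eq:pointwise}.
\item In between, the integrand is at most $\min\{sN_R,\,1-sN_{R'}\}/s$. We bound the minimum by $1-\eps$ on $[1/D,s_0]$, by $1$ on $[s_0,\eta^2\omega]$, and by \eqref{eq:second} on $[\eta^2\omega,\omega]$.
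\end{itemize}
Using $L-2\log L\ge L/2$, we obtain
\begin{align*}
S(\tilde R)-S(\tilde R')&\le(1-\eps)(L-2\log L)+2\log(\eta L)+C\\
&\le L-2\log L+\big[2\log\max\{\eps L,1\}-\eps L/2\big]+C .
\end{align*}
The bracket is bounded above by a constant, which proves \eqref{eq:below}.

\subsubsection{Above the threshold}

Let $\tau$ and $\gamma$ be small absolute constants, chosen in this order, and put $d:=\lfloor\gamma D\rfloor$. Assume $D^{1/3}\le M\le\gamma D/2$, so that $M+3\le d\le M^3$.

Apply Lemma~\ref{lem:res} with $m=d$ and $h=1/(10M^3)$ to two lists. The first has $2d$ copies of $\tau h$, and the second has $d$ copies of $2\tau h$. Both have $V\le4\tau^2dh^2$. Together with their reservoirs they have the same total weight, which is less than one by \eqref{eq:size}. Adding one common eigenvalue gives states $R$ and $R'$ of rank at most $5d$ with the same first $M$ moments. By \eqref{eq:lip} with $\chi(z)=z$,
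\[
S(R)-S(R')\ge2\tau dh\log2-C\tau^2dh\ge\tau dh
\]
for small $\tau$.

On $[0,5d]$ we have $|F'-1|\le5d/D\le5\gamma$. Also, \eqref{eq:key} applied in both directions gives $\int|N_R-N_{R'}|\,\dd s\le5d\zeta\le Cdh$. Comparing \eqref{eq:diff} with \eqref{eq:area}, we find
\[
S(\tilde R)-S(\tilde R')\ge\tau dh-C\gamma dh\ge cD/M^3
\]
for small $\gamma$. This completes the proof of Theorem~\ref{thm:micro}.\qed

\subsection{Sanity checks}

\subsubsection{Page's formula and the one-shot entropies}

For flat spectra with $k\le D$, the two sides of \eqref{eq:sandwich} coincide and give Page's value $\log k-k/(2D)$. Next take a bulk state with two flat branches of equal weight and a microcanonical black hole. As a function of $\sbh$, the quantity $\E\min\{K_R,\sbh\}$ has slopes $1$, $1/2$ and $0$, with breaks at the modular energies of the two branches. This is the shape that~\cite{wang} finds numerically for a canonical black hole.

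The examples of Section~\ref{sec:hide} do not need a black hole near the Page transition. Take $\lambda=1$, fix a small $\eta$, and let $M^3\ll\eta^2D$. Then $R_{\rho'}$ has rank at most $CM^3/\eta^2\ll D$, while $R_\rho$ is within trace distance $\eta$ of a flat state of arbitrarily large rank. By the one-shot criteria of~\cite{ap,wang}, the first black hole is young and the second is old. Their first $M$ replica partition functions are nevertheless identical.

\subsubsection{Beyond the planar limit}\label{sec:nonplanar}

The obstruction persists in the generalized Page model of~\cite{wang}, where non-planar terms are kept. Let $B$ be a finite density matrix, let $G$ be a rectangular matrix of independent standard complex Gaussians, and put $\Omega_R:=\sqrt B\,G^*RG\sqrt B$. Its non-zero spectrum is that of the unnormalized radiation state.

\begin{prop}
For every $B$ and $M\ge4$ there are bulk states $R,R'$ such that $\E\prod_j\tr\Omega_R^{n_j}=\E\prod_j\tr\Omega_{R'}^{n_j}$ for all positive integers $n_j$ with $\sum_jn_j\le M$, while
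\[
\E\,S\Big(\frac{\Omega_R}{\tr\Omega_R}\Big)-\E\,S\Big(\frac{\Omega_{R'}}{\tr\Omega_{R'}}\Big)\ge S(B)-3\log M-2\log(2+S(B))-C .
\]
\end{prop}

\begin{proof}
Take $R=R_\rho$ and $R'=R_{\rho'}$ from Section~\ref{sec:hide}, with $\lambda=1$ and $\eta=1/(2+S(B))$. By Wick's theorem, the correlators depend on the bulk state only through its first $M$ moments. The second entropy is at most $\log\operatorname{rank}R'\le3\log M+2\log(1/\eta)+C$.

Write $\Omega_R=\Omega_1+\Omega_2$ for the independent contributions of $(1-\eta)\rho$ and $\Gamma_\rho$, so that $\E\tr\Omega_2=\eta$. Concavity of the entropy, followed by Jensen's inequality in $\tr\Omega_2$, gives
\[
\E\,S\Big(\frac{\Omega_R}{\tr\Omega_R}\Big)\ge\E\Big[\frac{\tr\Omega_1}{\tr\Omega_1+\eta}\,S\Big(\frac{\Omega_1}{\tr\Omega_1}\Big)\Big].
\]
As $d\to\infty$, $\Omega_1\to(1-\eta)B$ in probability. By bounded convergence, the right side tends to $(1-\eta)S(B)\ge S(B)-1$.
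\end{proof}

\section{Takeaway: The resummation is needed}

The convolution formula of~\cite{wang} is robust as a map from spectra to entropies. By Theorem~\ref{thm:half}, its output is fixed to within half a nat by a classical average over the two modular energies. The passage from integer replicas to the entropy is much more delicate. For a microcanonical black hole it takes, in the worst case, order $e^{\sbh/3}$ replicas and doubly exponential precision.

These are worst-case statements. They do not affect calculations in which the bulk spectrum is known, or in which the dependence on $n$ is available in closed form. They do show that a derivation valid for all bulk states cannot rest on the values of a subexponential number of partition functions, or on error bounds of size $e^{-O(\sbh)}$ for the integer R\'enyi entropies. It needs further information about how the saddles sum. In the PSSY model, freeness provides that information.

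\end{document}
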